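\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\title{\bf Loss of time optimality after a switching for\\ systems with control on the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a normal minimum time extremal of an affine system with control on the disk ceases to be optimal after finitely many nondegenerate switchings. Jacobi fields are allowed an impulse at each switching. Suppose that the extremal is locally optimal before a conjugate time $t_*$ which is not a switching time, and that no Jacobi field without impulse realizes the conjugacy. We prove that the extremal is then strictly locally optimal at $t_*$ as well. In contrast with the smooth case, no condition on higher derivatives is needed. The time that can be saved locally at $t>t_*$ is $\exp(-(\lambda+o(1))/(t-t_*))$, where $\lambda\in(0,\infty]$ is computed from the Jacobi fields. For one switching and finite $\lambda$ we determine the local cut locus. It starts at the conjugate points of the broken extremals, the jump of the gradient of the value function vanishes there to infinite order, and the cut time is not H\"older continuous. This singularity persists under smooth deformations, and it occurs for the true minimum time function of a polynomial system on $\R^4$.
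\end{abstract}

\section{Introduction}
This paper deals with time minimization for affine systems whose control lies in a disk, and with the way in which an extremal stops being optimal once its control has switched. For smooth extremals the mechanism is classical. The first conjugate point is usually a fold of the exponential map, and the trajectory is no longer locally optimal when it gets there. Optimality at the conjugate point requires a third derivative to vanish, and the cut locus then typically starts from a cusp \cite{KS}.

With control on the disk, switchings take place on a set of codimension two, and the extremal flow is continuous but has logarithmic singularities \cite{AB1,CFOR}. Agrachev and Biolo \cite{AB2} proved in several cases that short broken extremals are optimal. Caillau and Orieux \cite{CO} introduced one-sided limits of Jacobi fields and an exponential map restricted to broken extremals, and proposed to study the relation between switching and conjugate times. Agrachev and Motta \cite{AM} recently obtained necessary and sufficient conditions in terms of conjugate points for piecewise regular extremals, whose switchings have codimension one and whose flow is Lipschitz. These works do not say what happens at the conjugate time of a broken extremal with control on the disk. Is the extremal still optimal there, and what replaces it afterwards?

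We show that the switching reverses the usual answer. Consider a normal extremal with nondegenerate switchings, locally optimal before a conjugate time that lies after them. Under a nonvanishing condition on the linearized flow, it remains optimal at the conjugate time, and its defect of optimality afterwards is exponentially small (Theorem~\ref{main}). The dimension, the number of switchings and the multiplicity are arbitrary. For one switching, and under a second nonvanishing condition, Theorem~\ref{cut} describes the optimal synthesis near the conjugate point. The cut time fails to be H\"older continuous, whereas it is Lipschitz in Riemannian and Finsler geometry \cite{IT,LN}.

Our main tool is the normal form for conical points of a dispersion relation. It was found at the formal level by Arnold \cite{Ar} and by Braam and Duistermaat \cite{BD}, and in the smooth category by Colin de Verdi\`ere \cite{CdV}. Its use for control on the disk is due to Bogaevsky \cite{B3}, who described small time fronts in dimension three. He also found singularities of wave fronts and caustics, outside the $ADE$ list, that conical points produce in low dimension \cite{B1,B2}. The logarithmic generating family below belongs to this circle of ideas. Our contribution concerns the minimization problem: comparison with all $\C^0$-close trajectories at the conjugate time, the cut locus, and the asymptotics of the value function.

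\section{The smooth theory}
We recall the smooth picture for comparison only. Along an extremal $\bar z=(\bar x,\bar p)$ of a smooth maximized Hamiltonian $H$, Jacobi fields are the solutions $\delta z=(\delta x,\delta p)$ of
\begin{equation}\label{var}
\delta\dot z=d\vec H(\bar z(t))\,\delta z,\qquad dH(\bar z(t))\,\delta z=0 .
\end{equation}
A time $t_*>0$ is conjugate if $\delta x(0)=\delta x(t_*)=0$ for some nonzero Jacobi field. Under standard regularity assumptions, a normal extremal is locally optimal before its first conjugate time and not after it \cite{AS}.

Near a conjugate point $x_*$ of multiplicity one, the extremals that reach $x$ are the critical points of a smooth function $v\mapsto\Phi(x,v)$ of one variable, and their durations are the critical values. At a fold, $\Phi(x_*,\cdot)$ behaves like $v^3$ and has no minimum at $0$. The simplest minimizing case is the cusp
\begin{equation}\label{cusp}
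\Phi=T_0(x)-yv-\tau v^2+v^4,
\end{equation}
where $y,\tau$ are two of the coordinates of $x$. The cut locus is $\{y=0,\ \tau>0\}$. On it the time saved is $\tau^2/4$, and the gradient of the value function jumps by $\sqrt{2\tau}\,dy$. We shall see that a switching adds to $\Phi$ a positive term of size $v^2/\log(1/|v|)$. This term does not change the Hessian, but it dominates every cubic term.

\section{Setting}
Let $M$ be a manifold of dimension $n\ge3$, and let $F_0,F_1,F_2$ be smooth vector fields, with $F_1,F_2$ everywhere independent. We minimize time for
\begin{equation}\label{sys}
\dot x=F_0(x)+u_1F_1(x)+u_2F_2(x),\qquad u_1^2+u_2^2\le1,\qquad x(0)\in M_0,
\end{equation}
with fixed final point. Here $M_0$ is a closed submanifold with conormal bundle $\Lambda_0$. The main case is $M_0=\{x_0\}$, $\Lambda_0=T^*_{x_0}M$; the general case will be used for deformations.

Write $\pi:T^*M\to M$ for the projection, $\alpha=p\,dx$, $H_i=\langle p,F_i\rangle$, $H_{ij}=\{H_i,H_j\}$, and
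\[
h=(H_1,H_2),\qquad H=H_0+|h| .
\]
A \emph{lift} of a trajectory, or \emph{extremal}, is a curve $z=(x,p)$ with $z(0)\in\Lambda_0$, where $p\neq0$ solves the adjoint equation and $u\cdot h=|h|$ almost everywhere. The function $H$ is constant along it. Normal extremals are scaled so that $H=1$. Let
\[
\Sigma=\{h=0\},\qquad \Sigma_-=\{z\in\Sigma:\ H_{12}^2<H_{01}^2+H_{02}^2\},\qquad D=(H_{01}^2+H_{02}^2-H_{12}^2)^{1/2}.
\]
A switching is \emph{nondegenerate} if it takes place in $\Sigma_-$. Near such a point the extremal flow is well defined and continuous, and each extremal meets $\Sigma$ at most once \cite[Theorem 3.4]{AB1}. We fix a reference extremal $\bar z=(\bar x,\bar p)$ with control $\bar u$, defined slightly beyond a time $t_*$, and put $x_*=\bar x(t_*)$. Throughout we assume:
\begin{itemize}
\item[(A)] $\bar z$ is normal and meets $\Sigma$ only at times $0<\bar t_1<\dots<\bar t_N<t_*$, each time in $\Sigma_-$.
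\end{itemize}

We recall the normal form, in the hyperbolic case.

\begin{theorem}[Colin de Verdi\`ere \cite{CdV}]\label{nf}
Let $g$ be the determinant of a smooth real symmetric $2\times2$ matrix on $T^*M$. Assume that at some point the three entries vanish and have independent differentials, and that the linearization of $\vec g$ has a pair of nonzero real eigenvalues. Then there are smooth Darboux coordinates $(a,b,s,r,\zeta)$ centred at that point, with $d\alpha=da\wedge db+ds\wedge dr+\omega'(\zeta)$, and a smooth function $m>0$, such that $g=m\,(ab-s^2)$.
\end{theorem}

At a switching point $\bar z(\bar t)$ we take
\[
g=\det\begin{pmatrix}1-H_0+H_1&H_2\\H_2&1-H_0-H_1\end{pmatrix}=(1-H_0)^2-|h|^2 .
\]
Since $H_0=1$ and $h=0$ there, $F_0,F_1,F_2$ are independent, and so are $dH_0,dH_1,dH_2$. The field $\vec g$ acts on $(H_0-1,H_1,H_2)$ by the matrix
\[
2\begin{pmatrix}0&H_{01}&H_{02}\\H_{01}&0&H_{12}\\H_{02}&-H_{12}&0\end{pmatrix},
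\]
whose eigenvalues are $0,\pm2D$. So Theorem~\ref{nf} applies, and $m=2D$ on the critical set $\Sigma\cap\{H=1\}=\{a=b=s=0\}$ of $g$.

The level $\{H=1\}$ is one half of the cone $\{g=0\}$. Changing the sign of $(a,b)$ if necessary, it is $\{ab=s^2,\ a,b\ge0\}$. As $H-1=-g/(1-H_0+|h|)$, the extremals in this level are, off $\Sigma$ and up to an increasing change of time, the solutions of
\begin{equation}\label{model}
a'=a,\qquad b'=-b,\qquad r'=2s,\qquad s'=0,\qquad \zeta'=0 .
\end{equation}
Those that switch arrive along $S^s=\{a=s=0,\ b\ge0\}$ and leave along $S^u=\{b=s=0,\ a\ge0\}$.

\medskip
\noindent\textbf{Example.} Adding one quadratic term to the nilpotent model of \cite{CO} gives
\begin{equation}\label{ex}
\dot x_1=1+x_3+\tfrac12x_4^2,\qquad \dot x_2=x_4,\qquad \dot x_3=u_1,\qquad \dot x_4=u_2 .
\end{equation}
We shall check all our assumptions for this system in Proposition~\ref{example}.

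\begin{prop}\label{limits}
At a switching time $\bar t$ the following hold.
\begin{itemize}
\item[(a)] The control has one-sided limits $u^-\neq u^+$, and $\dot{\bar z}$ has one-sided limits, which are nonzero multiples of $\partial_b$ and $\partial_a$.
\item[(b)] A solution of \eqref{var} has a finite left (resp.\ right) limit at $\bar t$ if and only if it is tangent to $S^s$ (resp.\ $S^u$).
\item[(c)] The vector $Y=-u_2^+\vec H_1+u_1^+\vec H_2$ at $\bar z(\bar t)$ equals $\pm\sqrt{2D}\,\partial_r$ modulo $\partial_a$.
\end{itemize}
\end{prop}

\begin{proof}
The differential of $(1-H_0,h)$ maps the span of $\partial_a,\partial_b,\partial_s$ isomorphically onto $\R^3$. As $1-H_0=|h|$ on $S^s$ and $S^u$, it sends $\partial_b,\partial_a$ to positive multiples of $(1,u^-),(1,u^+)$, where $u^\pm$ are distinct unit vectors. They are the limits of $h/|h|$. Since $\alpha(\vec H)=H=1$, we have $\vec H=\partial_b/\alpha(\partial_b)$ on $S^s$. The field $\vec H$ is bounded, so $\alpha(\partial_b)$ does not vanish at $b=0$, and $\vec H|_{S^s}$ is smooth up to the boundary. The same holds on $S^u$. This proves (a) and the ``if'' part of (b).

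Before the switching, $s$ and $r+2s\log b$ are first integrals. So $\delta s$ and $\delta r+2\,\delta s\log b$ are constant, and a finite limit forces $\delta s=0$. Also $\delta a=0$, by tangency to $\{H=1\}$. After the switching one uses $r-2s\log a$.

For (c), put $l_0=-u_2^+H_1+u_1^+H_2$ and $l_\pm=1-H_0\pm u^+\cdot h$. Then $g=l_+l_--l_0^2$, so at $\bar z(\bar t)$
\[
dl_+\,dl_--dl_0^2=2D\,(da\,db-ds^2).
\]
Both $dl_-$ and $dl_0$ vanish on $\partial_a$. Contracting with $\partial_a$ shows that $dl_-$ is proportional to $db$. Hence $dl_0=\pm\sqrt{2D}\,ds$ modulo $db$, and we pass to Hamiltonian vectors.
\end{proof}

We change the sign of $(s,r)$, if necessary, so that the sign in (c) is $+$. An index $i$ refers to the $i$-th switching.

\begin{definition}[Jacobi fields with impulses]\label{jac}
A Jacobi field along $\bar z$ is a solution of \eqref{var} between the switchings which has finite one-sided limits satisfying
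\begin{equation}\label{jump}
\delta z(\bar t_i+)=\delta z(\bar t_i-)+\theta_i\big(\dot{\bar z}(\bar t_i+)-\dot{\bar z}(\bar t_i-)\big)+c_iY_i .
\end{equation}
Here $\theta_i$ is the number for which $\delta z(\bar t_i-)-\theta_i\dot{\bar z}(\bar t_i-)$ is tangent to $\Sigma$. The real numbers $c_i$ are free, and are called the \emph{impulses}. Let $\J$ be the space of Jacobi fields with $\delta z(0)$ tangent to $\Lambda_0$ and $\delta x(t_*)=0$. The time $t_*$ is \emph{conjugate} if $\J\neq0$.
\end{definition}

Fix a Riemannian distance on $M$. Let $\A(t,\eps)$ be the set of trajectories $x:[0,t']\to M$ of \eqref{sys} with $|t'-t|\le\eps$ and $\operatorname{dist}(x(\cdot),\bar x(\cdot))\le\eps$ on $[0,t']$. For small $\eps$ it is compact, by Filippov's theorem. We call $\bar x$ \emph{locally optimal on $[0,t]$} if, for some $\eps$, no element of $\A(t,\eps)$ ends at $\bar x(t)$ with $t'<t$. It is \emph{strictly} so if $\bar x|_{[0,t]}$ is the only element that ends there with $t'\le t$. The \emph{local value function} $T(x)$ is the least duration of an element of $\A(t_*,\eps)$ ending at $x$. The elements that achieve it are called \emph{minimizers}.

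\begin{theorem}\label{main}
Assume (A), and that
\begin{itemize}
\item[(i)] $\bar x$ is locally optimal on $[0,t]$ for every $t<t_*$;
\item[(ii)] every nonzero element of $\J$ has a nonzero impulse.
\end{itemize}
Then $\bar x$ is strictly locally optimal on $[0,t_*]$. The function $T$ is finite near $x_*$, its germ there does not depend on the small number $\eps$, and
\[
\lim_{t\downarrow t_*}\,(t-t_*)\log\big(t-T(\bar x(t))\big)=-\lambda
\]
(with $\log0=-\infty$). The rate $\lambda\in(0,\infty]$ is given by
\begin{equation}\label{lambda}
\frac1\lambda=\max_{\delta z\in\J\setminus0}\ \frac{\langle\delta p(t_*),F_\perp\rangle^2}{|h(\bar z(t_*))|\,\sum_iD_ic_i^2},\qquad F_\perp=-\bar u_2(t_*)F_1(x_*)+\bar u_1(t_*)F_2(x_*).
\end{equation}
If $\J=0$, then $\lambda=\infty$ and $T(\bar x(t))=t$ for $t$ near $t_*$.
\end{theorem}

Assumption (i) only says that local optimality has not been lost earlier. Assumption (ii) can be read on the exponential map of \cite{CO}, where $n=4$, $N=1$, and the initial covector ranges over a three dimensional cone of broken extremals. Under the transversality assumption made there, (ii) says that this map has rank three at $t_*$. That is the largest possible rank, since rescaling the covector does not change the trajectory. The $4\times4$ determinant in \cite[Theorem 3]{CO} therefore vanishes as printed, and we do not use that theorem. The missing column is supplied by $Y$.

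\section{Proof of Theorem \ref{main}}
Given $\kappa>0$, define an even function $K$ near $0$ by $K(0)=0$ and
\begin{equation}\label{K}
v=4sL,\qquad K(v)=s^2(2L-1),\qquad L=\log(\kappa/|s|).
\end{equation}
For $v\ne0$, differentiation gives
\begin{equation}\label{Kder}
K'=s,\qquad K''=\frac1{4(L-1)},\qquad K'''=\frac1{16\,s\,(L-1)^3}.
\end{equation}
Thus $K$ is $\C^2$, $K''(0)=0$, and $K(v)\sim v^2/(8\log(1/|v|))$. For $v\in\R^N$ tending to $0$ it follows that
\begin{equation}\label{sumK}
\sum_iK(v_i)\sim\frac{|v|^2}{8\log(1/|v|)} .
\end{equation}
Indeed, the components with $|v_i|<|v|/\log(1/|v|)$ are negligible on both sides, and $\log|v_i|\sim\log|v|$ for the others.

Put $\Lambda_1=\Lambda_0\cap\{H=1\}$, and let $z(t,z_0)$ be the extremal flow. The next two lemmas use only (A) and (ii). They are proved at the end of the section.

\begin{lemma}\label{gen}
There are $\kappa>0$ and a smooth function $W(x,v)$ near $(x_*,0)\in M\times\R^N$, with $H(x,d_xW)=1$, having the following properties. Put
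\[
\Phi(x,v)=W(x,v)+\sum_iK(v_i).
\]
There is a homeomorphism $(z_0,t)\mapsto(x,v)$ from a neighbourhood of $(\bar z(0),t_*)$ in $\Lambda_1\times\R$ onto a neighbourhood of $(x_*,0)$ in $\{\Phi_v=0\}$ such that:
\begin{itemize}
\item[(a)] $z(t,z_0)=(x,d_xW(x,v))$, $t=\Phi(x,v)$, and $x=\bar x(t)+O(|z_0-\bar z(0)|+|v|)$.
\item[(b)] $K'(v_i)$ is the value of $s$ on the extremal near the $i$-th switching point. In particular $v$ depends only on $z_0$, and $v_i=0$ if and only if the extremal meets $\Sigma$ there.
\item[(c)] The map $\delta z\mapsto\eta=(\sqrt{2D_i}\,c_i)_i$ is an isomorphism from $\J$ onto $\ker W_{vv}(x_*,0)$, and $\delta p(t_*)=W_{xv}\eta$. The same holds for the nearby extremals with $v=0$, at their endpoints.
\end{itemize}
\end{lemma}

\begin{lemma}\label{loc}
Let $t$ be close to $t_*$. Let $x_k\in\A(t,\eps)$ converge to $\bar x|_{[0,t]}$, uniformly and in duration, each $x_k$ being fastest in this class for its own endpoint. Then for large $k$, $x_k$ has a lift $z_k$ with $z_k(0)\in\Lambda_1$, and $z_k(0)\to\bar z(0)$.
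\end{lemma}

\noindent\emph{Step 1: reduction to the kernel.} Put $A(t)=W_{vv}(\bar x(t),0)$ and $E=\ker A(t_*)$. Since $W(\bar x(t),0)=t$ and $W_v(\bar x(t),0)=0$,
\[
W(\bar x(t),v)=t+\tfrac12\langle A(t)v,v\rangle+O(|v|^3).
\]
Differentiating $H(x,d_xW)=1$ twice in $v$ gives $\langle\dot A(t_*)v,v\rangle=-Q(v)$, where
\begin{equation}\label{Q}
Q(v)=H_{pp}(W_{xv}v,W_{xv}v)=\frac{\langle W_{xv}v,F_\perp\rangle^2}{|h(\bar z(t_*))|}.
\end{equation}
By Lemma~\ref{gen}(c), the maximum of $Q$ on the unit sphere of $E$ is $1/(2\lambda)$.

Write $v=\eta+\psi$ with $\eta\in E$ and $\psi\in E^\perp$. The function $\Phi$ is $\C^2$ and $\Phi_{vv}(x_*,0)=A(t_*)$. So $\Phi_\psi=0$ has a unique small solution $\psi(x,\eta)$, of class $\C^1$, and $\psi(\bar x(t),0)=0$. Set
\[
f(x,\eta)=\Phi(x,\eta+\psi(x,\eta)).
\]
Critical points of $f(x,\cdot)$ correspond to those of $\Phi(x,\cdot)$. Moreover $d_xf=d_xW$, so $H(x,d_xf)=1$. Hence, for fixed $\eta$ and along any trajectory in the domain of $f$,
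\begin{equation}\label{calib}
\frac d{dt}f(x(t),\eta)\le1 .
\end{equation}

At $x=\bar x(t)$ the equation for $\psi$ gives $|\psi|\le C|v|\big(|t-t_*|+1/\log(1/|v|)\big)$. Put $\ell=\log(1/|\eta|)$. As $(t,\eta)\to(t_*,0)$ we get $\psi=o(|\eta|)$ and
\[
\langle A(t_*)v,v\rangle=\langle A(t_*)\psi,\psi\rangle=O\big(|\eta|^2((t-t_*)^2+\ell^{-2})\big).
\]
Together with \eqref{sumK}, this yields
\begin{equation}\label{exp}
f(\bar x(t),\eta)-t=(1+o(1))\frac{|\eta|^2}{8\ell}-(t-t_*)\Big(\tfrac12Q(\eta)+o(|\eta|^2)\Big).
\end{equation}

We can therefore choose a small closed ball $B\subset E$ about $0$, and an open neighbourhood $U$ of $x_*$, such that $f$ is defined on $U\times B$ and $f(x_*,\eta)>t_*$ on $B\setminus0$. Choose $t_0<t_*$ so close to $t_*$ that $\bar x([t_0,t_*])\subset U$ and both lemmas apply at all these times. By \eqref{calib},
\begin{equation}\label{pos}
f(\bar x(t),\eta)>t=f(\bar x(t),0)\qquad(t_0\le t\le t_*,\ \eta\in B\setminus0).
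\end{equation}
Define $V(x)=\min_{\eta\in B}f(x,\eta)$.

\medskip
\noindent\emph{Step 2: for $t\in[t_0,t_*]$, local optimality on $[0,t]$ is strict.} Otherwise there are trajectories $x_k\neq\bar x|_{[0,t]}$ of duration $t$ which end at $\bar x(t)$, converge to $\bar x|_{[0,t]}$, and are fastest in some fixed $\A(t,\eps)$. By the two lemmas they correspond to critical points $\eta_k\to0$ with $f(\bar x(t),\eta_k)=t$. Then \eqref{pos} gives $\eta_k=0$, that is $x_k=\bar x|_{[0,t]}$, a contradiction.

\medskip
\noindent\emph{Step 3: optimality on $[0,t_*]$.} By (i) and Step 2, $\bar x$ is strictly optimal in some $\A(t_0,\eps_0)$. We claim that
\begin{equation}\label{start}
V(x(t_0))\le t_0
\end{equation}
for every trajectory $x$ of \eqref{sys} close enough to $\bar x$ on $[0,t_0]$. If not, take counterexamples converging to $\bar x$. Replace each by a fastest element of $\A(t_0,\eps_0)$ with the same endpoint; its duration is $t_k\le t_0$. By compactness and strictness the new sequence converges to $\bar x|_{[0,t_0]}$. By the two lemmas, $t_k$ is a value of $f$ at that endpoint, taken at some $\eta_k\to0$. So $V\le t_k\le t_0$ there, a contradiction.

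Now let $\eps$ be small, and let $x\in\A(t_*,\eps)$ reach $x_*$ at time $t'$. Then $t'>t_0$ and $x([t_0,t'])\subset U$. Choose $\eta$ realizing $V(x(t_0))$. By \eqref{pos}, \eqref{calib} and \eqref{start},
\[
t_*\le f(x_*,\eta)\le f(x(t_0),\eta)+t'-t_0\le t' .
\]
So $\bar x$ is locally optimal on $[0,t_*]$, and strictly so by Step 2.

\medskip
\noindent\emph{Step 4: $T=V$ near $x_*$.} Fix any $\eps$ for which strict optimality holds. As $x\to x_*$, the minimum points of $f(x,\cdot)$ tend to $0$, so they are critical. By Lemma~\ref{gen} and continuity of the flow they give elements of $\A(t_*,\eps)$. Hence $T\le V$. Since $V(x)\to t_*$, compactness and strictness imply that minimizers converge to $\bar x|_{[0,t_*]}$ as $x\to x_*$. The two lemmas then give $T\ge V$. Thus, near $x_*$,
\begin{equation}\label{TV}
T(x)=\min_{\eta\in B}f(x,\eta),
\end{equation}
and the minimizers are the extremal trajectories given by the minimum points.

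\medskip
\noindent\emph{Step 5: the rate.} If $E=0$, then $T(\bar x(t))=t$ by \eqref{TV}. Assume $E\neq0$, let $t\downarrow t_*$, and let $\eta\to0$ realize $T(\bar x(t))$. Whenever $T(\bar x(t))<t$, formula \eqref{exp} gives
\[
\frac1{2\ell\,(t-t_*)}\le\frac1\lambda+o(1),\qquad t-T(\bar x(t))\le|\eta|^2=e^{-2\ell}.
\]
So the upper limit in the theorem is at most $-\lambda$. If $\lambda<\infty$, fix $\lambda'>\lambda$ and take $\eta$ in a direction that maximizes $Q$, with $2\ell=\lambda'/(t-t_*)$. Then
\[
t-f(\bar x(t),\eta)=\frac{t-t_*}4\Big(\frac1\lambda-\frac1{\lambda'}+o(1)\Big)e^{-\lambda'/(t-t_*)} .
\]
So the lower limit is at least $-\lambda'$. This proves Theorem~\ref{main}.\qed

\begin{proof}[Proof of Lemma \ref{gen}]
At each switching consider the sections $\Pi^-=\{b=\varrho\}$ and $\Pi^+=\{a=\varrho\}$ of $\{H=1\}$, with the same small $\varrho>0$. Both have coordinates $(s,r,\zeta)$. For $s\ne0$, a solution of \eqref{model} goes from $\Pi^-$ to $\Pi^+$ in a parameter interval of length $2\log(\varrho/|s|)$. It keeps $s$ and $\zeta$ fixed, and shifts $r$ by $4s\log(\varrho/|s|)$.

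Write $\alpha=a\,db+s\,dr+\alpha'(\zeta)+d\varphi$, where $d\alpha'=\omega'$ and $\varphi$ is smooth. Because $\alpha(\vec H)=1$, the true duration of the passage is $\int\alpha$. This equals $2s^2\log(\varrho/|s|)$ plus the increment of $\varphi$. These formulas also hold for $s=0$, with the logarithmic terms read as $0$.

We now treat the shift as a free variable. Define $R:\Pi^-\times\R\to\Pi^+$ by $R(s,r,\zeta,w)=(s,r+w,\zeta)$. The form $a\,db$ is $0$ on $\Pi^-$ and $d(s^2)$ on $\Pi^+$. Hence
\[
R^*\alpha=\alpha+s\,dw+d\vartheta,\qquad \vartheta=s^2+\varphi\circ R-\varphi .
\]
Given $z_0\in\Lambda_1$, $w\in\R^N$ and $t^+\in\R$, follow the smooth flow from $z_0$ to $\Pi_1^-$, apply $R(\cdot,w_1)$, follow the flow to $\Pi_2^-$, and so on. After $\Pi_N^+$, follow the flow for the time $t^+$. Let $Z$ be the final point, $s_i$ the value of $s$ at the $i$-th passage, and $\Theta$ the sum of the $\vartheta_i$ and of the durations of the smooth arcs. These are smooth functions on a neighbourhood $P$ of the reference parameter, and $\dim P=n+N$.

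The form $\alpha$ vanishes on $\Lambda_1$, the flow preserves it, and $\alpha(\vec H)=1$. Therefore, with $s=(s_1,\dots,s_N)$,
\begin{equation}\label{PC}
Z^*\alpha=d\Theta+s\cdot dw .
\end{equation}
The true extremals and their durations are given by
\begin{equation}\label{true}
w_i=4s_i\log(\varrho/|s_i|),\qquad t=\Theta+\sum_i s_i^2\big(2\log(\varrho/|s_i|)-1\big).
\end{equation}
Since $s_i$ depends only on $z_0,w_1,\dots,w_{i-1}$, these equations make $w$ and $t-t^+$ continuous functions of $z_0$. So $(z_0,t)$ parametrizes homeomorphically the subset of $P$ that they define.

Next we identify $\J$. Linearize the construction along a vector $(\delta z_0,\delta w,\delta t^+)$ with $\delta s=0$. On each arc we get a solution of \eqref{var}, defined modulo $\dot{\bar z}$, which is tangent to $S^s$ before a switching and to $S^u$ after it. Across the $i$-th switching, $\delta\zeta$ is unchanged and $\delta r$ increases by $\delta w_i$. By Proposition~\ref{limits}, this is \eqref{jump} modulo $\dot{\bar z}$, with $\delta w_i=\sqrt{2D_i}\,c_i$. Thus the pairs $(\delta z_0,\delta w)$ with $\delta s=0$ correspond bijectively to the Jacobi fields with $\delta z(0)$ tangent to $\Lambda_0$, and $\delta z(t_*)=\delta Z$ modulo $\dot{\bar z}(t_*)$.

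Along such a field $\alpha(\delta z)=0$. Indeed this quantity vanishes at time $0$, is constant on each arc, and does not jump, because $\alpha(\dot{\bar z})=1$ and $\alpha(Y_i)=0$. So $\delta x(t_*)$ is a multiple of $\dot{\bar x}(t_*)$ only if it is zero. It follows that
\begin{equation}\label{Jid}
\J\simeq\ker d(\pi\circ Z)\cap\ker ds,\qquad\text{with }\delta z(t_*)=\delta Z .
\end{equation}

By (ii), the map $(dw,ds)$ is then injective on $\ker d(\pi\circ Z)$, a space of dimension at least $N$. Its image is isotropic for $\sum ds_i\wedge dw_i$, by the exterior derivative of \eqref{PC}. So the dimension is exactly $N$. In a basis, $dw$ and $ds$ are square matrices $X$ and $X'$ with $X^TX'$ symmetric. Hence $(X+iX')^*(X+iX')=X^TX+X'^TX'$ is positive definite, and the polynomial $\beta\mapsto\det(X+\beta X')$ is not zero. Choose a real $\beta$ that is not a root. Then
\[
x=\pi\circ Z,\qquad v=w+\beta s
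\]
are local coordinates on $P$.

Put $W=\Theta-\beta|s|^2/2$ and $\kappa=\varrho e^{\beta/4}$. Formula \eqref{PC} becomes $Z^*\alpha=dW+s\cdot dv$, that is
\begin{equation}\label{Wv}
Z=(x,d_xW),\qquad s=-W_v .
\end{equation}
In particular $H(x,d_xW)=1$. The first equation of \eqref{true} becomes $v_i=4s_i\log(\kappa/|s_i|)$. This says $s_i=K'(v_i)$, or equivalently $\Phi_v=0$. The second becomes $t=\Phi(x,v)$. The estimate in (a) holds because $Z$ and $\Theta$ are smooth and $w,s=O(|v|)$ on true extremals. This proves (a) and (b). Finally (c) follows from \eqref{Jid} and \eqref{Wv}, since $\delta v=\delta w$ when $\delta s=0$. The same computation applies at every point of $P$ where $s=w=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loc}]
First, $\bar x|_{[0,t]}$ has only one lift up to a positive factor. Indeed, if $(\bar x,q)$ is a lift, so is $(\bar x,\bar p+\sigma q)$ for small $\sigma>0$. After scaling to $H=1$, it starts near $\bar z(0)$. Its control $\bar u$ jumps at every $\bar t_i$, so $v=0$, and it ends at $\bar x(t)$. By the injectivity in Lemma~\ref{gen} it equals $\bar z$. So $q$ is a multiple of $\bar p$, and the maximum condition makes the factor positive.

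For large $k$ the inequalities defining $\A(t,\eps)$ are strict at $x_k$. The maximum principle thus gives a lift, which we scale so that $|p_k(0)|=1$. Along a subsequence, the lifts converge uniformly and the controls weakly-$*$. The limit control is $\bar u$, since $F_1,F_2$ are independent. The adjoint equation and the identity $\int(|h|-u\cdot h)\,dt=0$ are affine in $u$, so they pass to the limit. Every limit is therefore a lift of $\bar x|_{[0,t]}$, and $p_k(0)\to\bar p(0)/|\bar p(0)|$. In particular $H>0$ for large $k$, and we can rescale to $H=1$.
\end{proof}

\section{Singularity of the field of extremals}
We now describe all minimizers near the conjugate point when there is one switching. The \emph{cut locus} is the set of points near $x_*$ that have more than one minimizer. If $N=1$, assumption (ii) and $\lambda<\infty$ together mean that $\J$ is spanned by one field, with $c_1\ne0$ and $\langle\delta p(t_*),F_\perp\rangle\ne0$.

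\begin{theorem}\label{cut}
Under the assumptions of Theorem~\ref{main}, let $N=1$ and $\lambda<\infty$. There are smooth coordinates $(y,\tau,\xi)\in\R\times\R\times\R^{n-2}$ centred at $x_*$, a smooth function $T_0$ and a constant $\kappa>0$ such that the following hold near $x_*$. Asymptotics in $\tau$ are taken as $\tau\downarrow0$, uniformly in $\xi$.
\begin{itemize}
\item[(a)] The broken extremals close to $\bar z$ fill the hypersurface $\{y=0\}$, reach its points at time $T_0$, and have their conjugate points at $\tau=0$. They are minimizers exactly where $\tau\le0$. On $\{y=0,\ \tau>0\}$,
\[
T_0-T\sim\kappa^2e^{-2/\tau}.
\]
Along the reference trajectory, $t-T(\bar x(t))\sim Ce^{-\lambda/(t-t_*)}$ as $t\downarrow t_*$, for some $C>0$.
\item[(b)] The cut locus is a smooth graph $\{y=\gamma(\tau,\xi),\ \tau>0\}$ with $\gamma=O(\tau^{-2}e^{-2/\tau})$. Off its closure, $T$ is $\C^2$. Each of its points has exactly two minimizers. Neither switches, and their final covectors satisfy
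\[
p_--p_+=8\kappa\,\tau^{-1}e^{-1/\tau}\,(dy+o(1)).
\]
\item[(c)] The initial covectors of the broken extremals form a smooth hypersurface of $\Lambda_1$ near $\bar z(0)$. Let $z_0(\sigma)$ be a smooth curve crossing it transversally at $z_0(0)=\bar z(0)$. As $\sigma\to0$, the extremal issued from $z_0(\sigma)$ is a minimizer exactly up to a time
\[
t_{\rm cut}(\sigma)=t_*+\frac{\lambda+o(1)}{2\log(1/|\sigma|)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Here $E=\R$ and $f=\Phi$. Put
\[
T_0=W(\cdot,0),\qquad y=-W_v(\cdot,0),\qquad \tau=-4W_{vv}(\cdot,0).
\]
We have $y(\bar x(t))=0$. By \eqref{Q}, $dy(F_\perp)\ne0$ and
\begin{equation}\label{taut}
\tau(\bar x(t))=2(t-t_*)/\lambda+O((t-t_*)^2).
\end{equation}
So $dy$ and $d\tau$ are independent, and we complete $y,\tau$ to a system of coordinates. In place of \eqref{cusp} we get
\begin{equation}\label{logcusp}
\Phi=T_0-yv-\tfrac18\tau v^2+K(v)+v^3G(x,v),\qquad G\text{ smooth}.
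\end{equation}
By \eqref{Kder} we may shrink $B$, and then the neighbourhood of $x_*$, so that \eqref{TV} holds with interior minimum points and
\begin{equation}\label{signs}
\Phi_{vy}<0,\qquad v\,\Phi_{vvv}>0\quad(v\ne0).
\end{equation}
The final covector is $d_xW=dT_0-v\,dy+O(v^2)$. Since $dy(F_\perp)\neq0$, the direction of $h$ at this covector is a strictly monotone function of $v$. Distinct minimum points therefore give distinct trajectories.

\smallskip
\emph{Counting minimum points.} By \eqref{signs}, $\Phi_{vv}$ decreases strictly on $v\le0$ and increases strictly on $v\ge0$. Its value at $0$ is $-\tau/4$. If $\tau\le0$, then $\Phi$ is strictly convex in $v$ and has one minimum point. If $\tau>0$, then $0$ is not a minimum point. On each side of $0$ the set $\{\Phi_{vv}\ge0\}$ is an interval on which $\Phi_v$ increases strictly, so there is at most one minimum point of each sign.

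A minimum point $v\ne0$ is nondegenerate, because $\Phi_{vvv}\neq0$ there. Degenerate minimum points thus occur only on $\{y=\tau=0\}$. Where the minimum point is unique and nondegenerate, it is a $\C^1$ function of $x$. There $dT=d_xW$ is $\C^1$, and $T$ is $\C^2$.

Work in a box $|y|\le y_0$, $|\tau|,|\xi|\le\tau_0$. At $(\pm y_0,0,0)$ the minimum point has the sign of $y$, by convexity. For small $\tau_0$, the same is true of all minimum points on the faces $y=\pm y_0$. Fix $\tau>0$ and $\xi$. The values of $y$ with a positive minimum point, and those with a negative one, form two nonempty closed sets covering $[-y_0,y_0]$. So these sets meet.

If $v_1,v_2$ are minimum points at $y_1<y_2$, adding the two minimality inequalities gives $\int_{y_1}^{y_2}\!\int_{v_1}^{v_2}\Phi_{vy}\,dv\,dy\le0$, hence $v_1\le v_2$. The two sets therefore meet in exactly one point $\gamma(\tau,\xi)$, where there are two minimum points $v_-<0<v_+$. Both continue as smooth local minima. The difference of their values has $y$-derivative $\int_{v_-}^{v_+}\Phi_{vy}\,dv\ne0$, so $\gamma$ is smooth.

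\smallskip
\emph{Asymptotics.} On the cut locus $v_\pm\to0$ as $\tau\downarrow0$, because at any limit point the unique minimum point is both $\ge0$ and $\le0$. Put $\nu=\max|v_\pm|$. As $K$ is even, the inequalities $\Phi(x,v_\pm)\le\Phi(x,-v_\pm)$ give $-C_1v_+^2\le y\le C_1v_-^2$. So $y=O(\nu^2)$.

Let $v$ be either minimum point, and let $s,L$ be as in \eqref{K}. From $\Phi_v=0$ and $K=sv/2-s^2$ we obtain
\begin{equation}\label{crit}
s-\tfrac14\tau v=O(\nu^2),\qquad T-T_0=-s^2+O(\nu^3).
\end{equation}
For the point with $|v|=\nu$, the first relation reads $1/L=\tau+O(\nu)$. Since $\nu L^2\to0$,
\begin{equation}\label{gap}
L=1/\tau+o(1),\qquad |s|\sim\kappa e^{-1/\tau},\qquad |v|\sim4\kappa\,\tau^{-1}e^{-1/\tau}.
\end{equation}
For this point $\nu^3=o(s^2)$. The second relation in \eqref{crit} then shows that the two values of $s^2$ are asymptotically equal. So \eqref{gap} holds for both points. With $y=O(\nu^2)$ and $p_\pm=dT_0-v_\pm dy+O(\nu^2)$, this proves (b).

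By Lemma~\ref{gen}, broken extremals correspond to $v=0$, which is critical exactly when $y=0$. They are conjugate exactly when $\tau=0$, and we have seen that they minimize exactly when $\tau\le0$. On $\{y=0,\ \tau>0\}$ a minimum point $v$ is nonzero and tends to $0$ with $\tau$. So \eqref{crit} and \eqref{gap} hold with $\nu=|v|$, and $T_0-T\sim\kappa^2e^{-2/\tau}$. The function in \eqref{taut} is smooth, so $2/\tau(\bar x(t))-\lambda/(t-t_*)$ has a finite limit. This proves (a).

\smallskip
\emph{Cut time.} For $N=1$ the function $s$ on $P$ depends only on $z_0$. Its differential is nonzero, by \eqref{Wv} and $dy\ne0$. So $\{s=0\}$ is a smooth hypersurface of $\Lambda_1$. Along the curve $z_0(\sigma)$ we have $L=\log(1/|\sigma|)+O(1)$ and $v=O(|\sigma|L)$.

Let $x(t)$ be the corresponding trajectory, with $\sigma\ne0$. By \eqref{calib} and \eqref{TV}, $t-T(x(t))$ is continuous and nondecreasing. It vanishes while $\tau\le0$. It is positive when $\tau\ge2/L$, since then $\Phi_{vv}(x(t),v)<0$. Let $t_{\rm cut}$ be its last zero. If $v$ were the only minimum point at that time, it would remain so a little longer, being nondegenerate and still critical. So $x(t_{\rm cut})$ lies in the cut locus, and \eqref{gap} gives $\tau(x(t_{\rm cut}))\sim1/L$. Now (c) follows from \eqref{taut} and from $x(t)=\bar x(t)+O(|\sigma|L)$.
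\end{proof}

\begin{prop}\label{stable}
Under the assumptions of Theorem~\ref{cut}, let $F_i^\mu$ be a smooth finite dimensional family of vector fields with $F_i^0=F_i$. For small $\mu$, the description in (a) and (b) of the broken extremals, the cut locus and the local value function in terms of $(y,\tau,\xi)$ remains valid near $x_*$. The coordinates and $T_0$ depend smoothly on $\mu$.
\end{prop}

\begin{proof}
Add $\mu$ to the state, with $\dot\mu=0$ and $\mu(0)$ free. The extended reference extremal satisfies (A). It satisfies (i), because a trajectory ending at $\mu=0$ has $\mu\equiv0$. An element of the extended space $\J$ has $\delta\mu=0$. Its component $\delta p_\mu$ starts from $0$ and is determined by $(\delta x,\delta p)$. This component is subject to no further condition, since the sets $S^s$ and $S^u$ do not constrain $p_\mu$. So $\J$, the impulses and $\lambda$ are unchanged, and Theorem~\ref{cut} applies to the extended system. The forms $dy,d\tau$ are independent on the span of $\dot{\bar x}(t_*)$ and $F_\perp$, so $\mu$ can be included among the coordinates $\xi$.
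\end{proof}

Finally we show that this singularity occurs for a true value function. Let $J_0,J_1$ be the Bessel functions, and let $j$ be the first positive zero of $J_0$.

\begin{prop}\label{example}
For \eqref{ex} with $x(0)=0$, put $\bar t=j^2/4$ and $t_*=2\bar t$. Let $\bar u=(1,0)$ before $\bar t$ and $\bar u=(-1,0)$ afterwards. Then Theorem~\ref{cut} applies, with
\[
\lambda=4/J_1(j)^2\approx14.84,
\]
and near $x_*$ the function $T$ is the global minimum time from the origin.
\end{prop}

\begin{proof}
The trajectory has $x_2=x_4=0$, and $x_*=(t_*+t_*^2/4,0,0,0)$. It has the lift $p=(1,0,\bar t-t,0)$, with $H=1+\bar t$ and one switching, at which $D=1$. So (A) holds after rescaling. We keep the present scale, which does not affect \eqref{lambda}.

Let a trajectory reach $x_*$ at a time $t'\le t_*$. Then $x_3$ and $x_4$ vanish at $0$ and at $t'$. Integrating by parts and using $|u_1|\le1-u_2^2/2$,
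\[
x_1(t')=t'+\int_0^{t'}\!\Big((\tfrac{t'}2-t)u_1+\tfrac12x_4^2\Big)dt\le t'+\frac{t'^2}4-\frac12\int_0^{t'}\!\Big(|t-\tfrac{t'}2|\,\dot x_4^2-x_4^2\Big)dt .
\]
The last integral is nonnegative on each half of $[0,t']$. Indeed, with $2|t-t'/2|^{1/2}$ as radial variable, this is the Poincar\'e inequality on a disk of radius at most $j$, whose first Dirichlet eigenvalue is at least $1$. Hence $t'=t_*$ and all the inequalities are equalities, which forces $u=\bar u$. So $\bar x$ is the only global minimizer to $x_*$, and (i) holds.

The variational equation splits into two parts. In the first, $\delta\dot x_1=\delta x_3$, $\delta\dot x_3=\delta\dot p_1=0$ and $\delta\dot p_3=-\delta p_1$, and $\delta x_3$ jumps by $2\delta p_3(\bar t)$. For an element of $\J$ this gives $\delta x_3=0$ and $\delta p_3(\bar t)=0$. Then $dH\,\delta z=0$ gives $\delta p_1=0$, so this part vanishes.

The second part is
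\[
\delta\dot x_2=\delta x_4,\qquad \delta\dot x_4=\frac{\delta p_4}{|t-\bar t|},\qquad \delta\dot p_4=-\delta p_2-\delta x_4,\qquad\delta\dot p_2=0 .
\]
Its solutions with finite limits have $\delta x_4=C_\pm J_0(2|t-\bar t|^{1/2})-\delta p_2$ for $\pm(t-\bar t)>0$. As $Y=-\partial_{x_4}$, the impulse is $c=C_--C_+$. The conditions $\delta x_4(0)=\delta x_4(t_*)=0$ amount to $\delta p_2=0$. The conditions on $\delta x_2$ then amount to $C_+=-C_-$. So $\J$ is a line, and (ii) holds. Moreover $\delta p_4(t_*)^2=\bar t\,c^2J_1(j)^2/4$ and $|h(\bar z(t_*))|=\bar t$, which gives the value of $\lambda$.

Trajectories of bounded duration from the origin stay in a compact set. Since $T(x)\to t_*$ as $x\to x_*$, global minimizers to $x$ exist, and by uniqueness at $x_*$ they converge to $\bar x|_{[0,t_*]}$. They therefore belong to $\A(t_*,\eps)$ when $x$ is near $x_*$.
\end{proof}

\section{Conclusions}
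A nondegenerate switching of a normal extremal contributes a universal term of size $v^2/\log(1/|v|)$ to the generating family of the field of extremals. When every nonzero conjugate Jacobi field has an impulse, this term preserves local optimality at the conjugate time and makes the subsequent loss exponentially small. With one switching and finite $\lambda$, the broken extremals are replaced by smooth ones, and their conjugate points form the edge of the cut locus. We have not treated abnormal extremals, loss of optimality exactly at a switching time, or conjugate fields without impulse. For several switchings, formula \eqref{TV} determines the local value function, but the shape of the cut locus remains to be classified.

\end{document}
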